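# NULL TAIL PROBABILITIES OF THE M-SPACING KULLBACK-LEIBLER DIVERGENCE ESTIMATOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $m$-spacing estimator of He and Song measures the Kullback-Leibler (KL) divergence between a real-world system and a simulator from $n$ independent and identically distributed (i.i.d.) system outputs. We ask how much evidence against the simulator a given value of the estimator carries. When the simulator is correct and its continuous distribution function is known, we show that the log-probability of exceeding $t\ge0$ is $-(n-1)t+O(m+n/m)$ for all $m<n/2$. If $m\to\infty$ and $m=o(n^{1/2})$, we determine it up to $o(n/m)$, uniformly in $t\ge0$, through an explicit integral. We then replace the known distribution function with the empirical one from $s$ simulation outputs, assuming $m/\log n\to\infty$ and $m=o(n)$. The resulting test attains the optimal p-value exponent at an alternative with divergence $D\in(0,\infty)$ if and only if $s\ge n\exp\{(D-o(1))n/m\}$. If the two samples are pooled, $s/n\to\infty$ suffices.

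## 1 INTRODUCTION

This paper concerns the probability that a correct simulator appears, by chance, to be far from the system it models. He and Song (2021) estimate the KL divergence between the two output distributions by a spacing statistic. It is denoted by $D_{mn}$ when the simulator's cumulative distribution function (cdf) is known, and by $D^s_{mn}$ when that cdf is estimated from $s$ runs. They prove consistency and central limit theorems (CLTs), for which polynomially many runs suffice.

An analyst who observes a divergence of $0.1$ will want to know how strongly it speaks against the simulator. The null CLT describes fluctuations of order $(mn)^{-1/2}$ and does not answer this. We therefore ask what the whole upper tail of the null distribution is, and how many simulation runs are needed to preserve it.

Both estimators use the overlapping windows of Vasicek (1976). Normal limits for overlapping spacings are studied by Cressie (1976), Hall (1986), van Es (1992) and Mirakhmedov (2025). The closest work on tails treats disjoint spacings. Zhou and Jammalamadaka (1989) compute exact Bahadur slopes for a fixed number of spacings, with extensions to a growing number. Mirakhmedov (2006) and Mirakhmedov et al. (2011) prove Cramér-type theorems. For multinomial data, Agrawal (2020) bounds the moment generating function of $n$ times the empirical KL divergence at arguments $\beta<1$. That bound diverges at $\beta=1$, and for disjoint spacings the moment itself is infinite there.

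We show that overlap makes the corresponding critical moment finite once the sample range is removed, and we find its growth rate. For $m\to\infty$ and $m=o(n^{1/2})$, this gives one formula for the entire upper tail (Theorem 7). In particular, if also $mt\to\infty$, then for a correct simulator
$$\log \mathbb P(D_{mn}>t)=-(n-1)t+(\kappa+o(1))\frac{n}{2m},$$
where
$$\kappa=-\frac1\pi\int_0^\infty\log\Big(1-\frac{\sin^2u}{u^2}\Big)du-\frac12\approx0.776 .$$
For $D^s_{mn}$, a second mechanism competes with this one: a window may contain almost no simulation outputs. Theorem 9 identifies the resulting exponent when $m/\log n\to\infty$, $m=o(n)$ and $s/n\to\infty$, and Corollary 10 converts it into a simulation budget.

Tests with the optimal first-order exponent are already known; see Tusnády (1977) and Barron (1989) for one sample, and Ramdas (2026) for two. Hao and Chan (2026) construct anytime-valid tests from spacings. To our knowledge, the finite-sample bound, the uniform tail formula and the budget obtained here are new. Our proofs borrow chain-rule conditioning, as in Agrawal (2020), and Dirichlet-Neumann bracketing from spectral theory. Integrals like the one above are familiar for Gaussian quadratic forms (Kac 1954; Bryc and Dembo 1997). The main work is to justify the Gaussian approximation at $\beta=1$.

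Section 2 defines the estimators and collects distributional facts. Sections 3 and 4 treat known and unknown simulation output distributions, respectively. Section 5 draws the consequences for p-values.

## 2 BACKGROUND

Let $X_1,\dots,X_n\sim F$ and $Y_1,\dots,Y_s\sim G$ be independent, where $F$ and $G$ are continuous cdfs. We write $\mathbb P_0$ and $\mathbb E_0$ when $F=G$. Throughout,
$$1\le m<n/2,\qquad k=2m,\qquad N=n-1.$$
The positive constants $c$ and $C$ may change from line to line and are absolute unless they carry a subscript.

Set $X_{(j)}=X_{(1)}$ for $j<1$ and $X_{(j)}=X_{(n)}$ for $j>n$. For nondecreasing $H:\mathbb R\to[0,1]$, define
$$u_i(H)=\frac nk\big(H(X_{(i+m)})-H(X_{(i-m)})\big),\qquad T(H)=-\frac1n\sum_{i=1}^n\log u_i(H).$$
Index the gaps between consecutive order statistics by $A_N=\{1,\dots,N\}$. The $i$th window consists of the gaps in $S_i=\{i-m,\dots,i+m-1\}\cap A_N$, so $m\le|S_i|\le k$. Each gap lies in at most $k$ windows. Hence
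$$\sum_i u_i(H)\le n,\tag{1}$$
and $T(H)\ge0$ by Jensen's inequality. With $G_s$ the empirical cdf of the $Y_j$, the estimators of He and Song (2021) are
$$D_{mn}=T(G)-\mu,\qquad D^s_{mn}=T(G_s)-\mu,$$
where, in terms of the digamma function $\psi$,
$$0\le\mu=\mathbb E_0[T(G)]=\log\frac kn+\psi(n+1)-\frac1n\sum_i\psi(|S_i|)=\frac1{2k}+O\Big(\frac1{k^2}+\frac mn\Big).\tag{2}$$

Let $x_1,x_2,\dots$ be i.i.d. standard exponential variables. For a finite index set $B$, let $x(B)$ be their sum over $B$ and $\bar x_B=x(B)/|B|$. Put $h(z)=z-1-\log z$. For a partition $\mathcal B$ of a set $A$, define
$$\Delta(\mathcal B)=\sum_{B\in\mathcal B}|B|\log\frac{\bar x_A}{\bar x_B}=\sum_{B\in\mathcal B}|B|h(\bar x_B)-|A|h(\bar x_A)\ge0.\tag{3}$$
Empty cells are ignored, and $\mathcal Q|_B$ denotes the restriction of a partition $\mathcal Q$ to $B$. If $\mathcal Q$ refines $\mathcal B$, we have the chain rule
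$$\Delta(\mathcal Q)=\Delta(\mathcal B)+\sum_{B\in\mathcal B}\Delta(\mathcal Q|_B).\tag{4}$$
For two disjoint sets of sizes $a$ and $a'$, we have $\Delta(B,B')=\delta_{a,a'}(\log(\bar x_{B'}/\bar x_B))$, where
$$\delta_{a,a'}(r)=(a+a')\log\frac{a+a'e^r}{a+a'}-a'r=\min_{z>0}\{a\,h(z)+a'h(ze^r)\}.\tag{5}$$
Finally, let $\gamma(a)=a^ae^{-a}/\Gamma(a)$. By Stirling's formula, $\gamma(a)$ is comparable to $\sqrt a$ when $a$ is bounded away from zero.

The following lemma restates standard properties of the Dirichlet distribution.

**Lemma 1** (a) Let $\mathcal B=(B_1,\dots,B_q)$ partition $A$, and let $r_b=\log(\bar x_{B_{b+1}}/\bar x_{B_b})$ for $b<q$. The vector $r$ and the $q$ *shapes* $(x_j/\bar x_{B_b})_{j\in B_b}$ are mutually independent. Moreover, $\Delta(\mathcal B)$ is a function of $r$, and $r$ has Lebesgue density
$$e^{-\Delta(\mathcal B)}\,\gamma(|A|)^{-1}\prod_b\gamma(|B_b|).$$

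(b) If $a,a'\ge1$ and $0<\theta_0\le\theta\le1$, then $\int_{\mathbb R} e^{-\theta\delta_{a,a'}(r)}dr$ is within a factor $C_{\theta_0}$ of $(1/a+1/a')^{1/2}$. Consequently, $\mathbb E[e^{\theta\Delta(B,B')}]\le C$ for $\theta\le3/4$.

*Proof.* The shapes are independent of the block sums. The proportions $p_b=x(B_b)/x(A)$ are Dirichlet, with density $\Gamma(|A|)\prod_b p_b^{|B_b|}/\Gamma(|B_b|)$ in log-ratio coordinates. This proves (a). The integral in (b) is a beta integral equal to $\gamma(\theta a+\theta a')/\{\gamma(\theta a)\gamma(\theta a')\}$. By (a), the expectation is a ratio of two such integrals. □

We next remove the sample range. Define
$$V=-\frac Nn\sum_{i=1}^n\log\frac{n\,x(S_i)}{k\,x(A_N)},$$
which is nonnegative for the same reason as $T(H)$.

**Lemma 2** For every real $t$,
$$\mathbb E[\min(1,e^{V-Nt})]\le\mathbb P_0(T(G)>t)\le n\,\mathbb E[\min(1,e^{V-Nt})].$$
If $\mathbb E[e^V]<\infty$, then $e^{Nt}\,\mathbb P_0(T(G)>t)\to n\mathbb E[e^V]$ as $t\to\infty$.

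*Proof.* Let $R=G(X_{(n)})-G(X_{(1)})$. The $N$ inner uniform spacings, divided by $R$, are independent of $R$ and distributed as $(x_j/x(A_N))_{j\le N}$. Thus $T(G)$ is distributed as $V/N-\log R$, with independent terms. For $0\le z\le1$, the probability $\mathbb P_0(R<z)=nz^N-Nz^n$ lies between $z^N$ and $nz^N$. Condition on $V$, and use dominated convergence for the limit. □

## 3 TAIL PROBABILITIES WITH KNOWN G

We first study a version of $V$ with more convenient boundary terms. The intervals $J$ of $k$ consecutive integers fall into $k$ partitions $\mathcal P_1,\dots,\mathcal P_k$ of $\mathbb Z$. For an interval $A$ of positive integers, let
$$W(A)=\frac1k\sum_{l=1}^k\Delta(\mathcal P_l|_A)=\sum_J\frac{|J\cap A|}{k}\log\frac{\bar x_A}{\bar x_{J\cap A}}.$$
Suppose $\mathcal B=(B_1,\dots,B_q)$ splits $A$ into consecutive blocks. Applying (4) in two ways to the common refinement of $\mathcal B$ and $\mathcal P_l|_A$ gives
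$$W(A)=\Delta(\mathcal B)+\sum_bW(B_b)-\frac1k\sum_J\Delta(\mathcal B|_J).\tag{6}$$
By Lemma 1, the factor $e^{\Delta(\mathcal B)}$ turns the law of $r$ into a multiple of Lebesgue measure. The last sum in (6), which comes from windows that straddle two or more blocks, restores integrability.

To quantify this, let $m\ge4$ and $|A|\ge k$. Split $A$ into $q=\lceil|A|/m\rceil$ consecutive blocks whose lengths $\ell_b$ differ by at most one, so that $m/2\le\ell_b\le m$. For $1\le j\le\ell_b$, let $Q_{bj}$ consist of the last $j$ elements of $B_b$. Define
$$\alpha_{bj}=\Delta(B_b\setminus Q_{bj},Q_{bj}),\qquad \sigma_{bj}=\Delta(Q_{bj},B_{b+1}),$$
with $\sigma_{qj}=0$, and put
$$\mathcal E=\frac1k\sum_{b,j}(\alpha_{bj}+\sigma_{bj}),\qquad\rho=\sum_{b<q}|r_b|.$$

**Lemma 3** For $m\ge4$ and $|A|\ge k$, we have the following.

(a) $\mathbb E[e^{W(A)+\mathcal E/2}]\le C^q$.

(b) $\rho\le m^{-1/2}(q+C\mathcal E)$ and $W(A)\le Cq^3\mathcal E$.

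*Proof.* Each $\mathcal P_l$ cuts $B_b$ at most once, and each possible cut is made by exactly one $\mathcal P_l$. Hence $W(B_b)=k^{-1}\sum_j\alpha_{bj}$. For $b<q$, the window $J$ starting at the first element of $Q_{bj}$ contains $B_{b+1}$, so $\Delta(\mathcal B|_J)\ge\sigma_{bj}$ by (4). These windows are distinct, and (6) yields
$$W(A)+\frac{\mathcal E}2\le\Delta(\mathcal B)+\frac3{2k}\sum_{b,j}\alpha_{bj}-\frac1{2k}\sum_{b,j}\sigma_{bj}.\tag{7}$$
Both $\alpha_{bj}$ and $a_{bj}=\log(\bar x_{Q_{bj}}/\bar x_{B_b})$ depend only on the shape of $B_b$. Also, $\sigma_{bj}=\delta_{j,\ell_{b+1}}(r_b-a_{bj})$ for $b<q$.

Fix the shapes and put $\theta_b=\ell_b/(2k)\in[1/8,1/4]$. For $b<q$, Hölder's inequality and Lemma 1(b) give
$$\int\exp\Big(-\frac1{2k}\sum_j\sigma_{bj}\Big)dr_b\le\prod_{j=1}^{\ell_b}\Big(\int e^{-\theta_b\delta_{j,\ell_{b+1}}(r)}dr\Big)^{1/\ell_b}\le C(\ell_b!)^{-1/(2\ell_b)}\le\frac C{\sqrt m}.$$
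This bound does not depend on the shapes. The constant in the density of $r$ is at most $C^qm^{(q-1)/2}$, so integrating out $r$ in the exponential of (7) costs at most $C^q$. By convexity and Lemma 1(b),
$$\mathbb E\Big[\exp\Big(\frac3{2k}\sum_j\alpha_{bj}\Big)\Big]\le\frac1{\ell_b}\sum_j\mathbb E[e^{3\theta_b\alpha_{bj}}]\le C.$$
Independence of the shapes proves (a).

For (b), let $\omega(r)=\min(r^2,|r|)$. By (5), $\delta_{a,a'}$ is nondecreasing in $a$ and $a'$. Thus, for $a,a'\ge m/8$,
$$\delta_{a,a'}(r)\ge(m/4)\log\cosh(r/2)\ge cm\,\omega(r).$$
There are at least $m/8$ integers $j\in[\ell_b/4,3\ell_b/4]$. For these $j$ and $b<q$, we have $\sigma_{bj}\ge cm\,\omega(r_b-a_{bj})$. We also have $\alpha_{bj}\ge cm\,\omega(a_{bj})$, because $\bar x_{B_b}$ lies between the averages over $Q_{bj}$ and $B_b\setminus Q_{bj}$. Since $\omega(y+z)\le4\omega(y)+4\omega(z)$, summation gives
$$m\sum_{b<q}\omega(r_b)\le C\mathcal E.\tag{8}$$
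The bound on $\rho$ follows from $|r|\le m^{-1/2}+m^{1/2}\omega(r)$.

The numbers $\log\bar x_{B_b}$ lie in an interval of length $\rho$. Hence $\Delta(\mathcal B)/|A|$ is at most $\rho$, and at most $\rho^2/8$ by Hoeffding's lemma. Therefore $\Delta(\mathcal B)\le qm\,\omega(\rho)\le q^3m\sum_b\omega(r_b)$. As (6) implies $W(A)\le\Delta(\mathcal B)+\mathcal E$, inequality (8) completes the proof. □

**Lemma 4** If $m\ge4$ and $A=A_N$, then $V\le W(A)+\rho+Cm$.

*Proof.* Let $w(S)=\log(k\bar x_A/x(S))$, which decreases as $S$ grows. Then $V\le(n/N)V\le\sum_iw(S_i)$. Windows of full length contribute equally to this sum and to $W(A)$.

Write $w_j=w(\{1,\dots,j\})$. At the left boundary, the contributions to the sum and to $W(A)$ are, respectively,
$$\sum_{j=m}^{k-1}w_j\qquad\text{and}\qquad\sum_{j=1}^{k-1}\frac jk\Big(w_j-\log\frac kj\Big).$$
For $m<j<k$, we have $w_j\le\frac jkw_j+\frac{k-j}kw_{k-j}$. The first contribution thus exceeds the second by at most $w_m/2+k/e$. Finally, $w_m\le w(B_1)\le\log4+\rho$. The right boundary is symmetric. □

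Our first main result holds for all sample sizes.

**Theorem 5** (a) For all $1\le m<n/2$ and $t\ge0$,
$$\big|\log\mathbb P_0(D_{mn}>t)+(n-1)t\big|\le C\,(m+n/m).$$

(b) If $m=1$, then for all $t$,
$$\mathbb P_0(T(G)>t)\le\frac{(n-2)!\,(4\pi/n)^{n-1}}{\Gamma(1-1/n)^n}\,e^{-(n-1)t},$$
and the ratio of the two sides tends to one as $t\to\infty$ with $n$ fixed.

*Proof.* We begin with (b). Apply Lemma 1(a) to the partition of $A_N$ into singletons. Since $\prod_ix(S_i)=x_1x_N\prod_{j<N}(x_j+x_{j+1})$,
$$\mathbb E[e^V]=\Big(\frac2n\Big)^N\Gamma(N)\int\prod_{j=1}^{N-1}\frac{x_j^{j/n}x_{j+1}^{(N-j)/n}}{(x_j+x_{j+1})^{N/n}}\,dr .$$
The $j$th factor depends only on $r_j=\log(x_{j+1}/x_j)$ and integrates to $\Gamma(j/n)\Gamma((N-j)/n)/\Gamma(N/n)$. Gauss's formula $\prod_{j=1}^N\Gamma(j/n)^2=(2\pi)^N/n$ shows that $n\mathbb E[e^V]$ is the constant in (b). Lemma 2 proves (b).

For (a), we claim that
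$$\mathbb E[e^V]\le e^{C(m+n/m)}.\tag{9}$$
For $m\ge4$, Lemmas 3(b) and 4 give
$$V\le W(A_N)+Cm^{-1/2}\mathcal E+m^{-1/2}q+Cm.\tag{10}$$
Hence (9) follows from Lemma 3(a) once $m$ exceeds an absolute constant. For the remaining values of $m$, the windows contain those for $m=1$, so $V$ is at most its value for $m=1$ plus $N\log m$. The constant in (b) is at most $(4\pi)^n$, which proves (9).

Lemma 2, (9) and $\mu\ge0$ give the upper bound in (a). Since $V\ge0$, Lemma 2 also gives $\mathbb P_0(D_{mn}>t)\ge e^{-N(t+\mu)}$, and (2) yields the lower bound. □

We now identify the term of order $n/m$. With $\operatorname{sinc}u=(\sin u)/u$ and $0\le\beta\le1$, define
$$\Lambda(\beta)=-\frac1\pi\int_0^\infty\log(1-\beta\operatorname{sinc}^2u)\,du,\qquad I(z)=\max_{0\le\beta\le1}\Big\{\beta\Big(z+\frac12\Big)-\Lambda(\beta)\Big\}.$$
The function $\Lambda$ is finite and continuous on $[0,1]$, and $\Lambda'$ increases continuously from $1/2$ to $\infty$ on $[0,1)$. Thus $I$ is 1-Lipschitz, vanishes for $z\le0$, and is positive for $z>0$. Since $\Lambda(\beta)=\beta/2+\beta^2/6+O(\beta^3)$ and $\Lambda(1)=\kappa+1/2$,
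$$I(z)\sim\tfrac32z^2\quad(z\downarrow0),\qquad I(z)=z-\kappa+o(1)\quad(z\to\infty).\tag{11}$$

The next lemma treats a block whose length is a fixed multiple of the window length. Let $W^\circ(A)=\sum_{J\subset A}h(\bar x_J)$.

**Lemma 6** Let $A=\{1,\dots,Lk\}$, where $L\ge2$ is an integer.

(a) For $0<\beta\le1$, $\ \limsup_{L\to\infty}L^{-1}\limsup_{m\to\infty}\log\mathbb E[e^{\beta W(A)}]\le\Lambda(\beta)$.

(b) For $0<\beta<1$, $\ \liminf_{L\to\infty}L^{-1}\liminf_{m\to\infty}\log\mathbb E[e^{\beta W^\circ(A)}]\ge\Lambda(\beta)$.

*Proof.* For $-1<u<L$, let $J_u=[u,u+1]\cap[0,L]$, and let $Z(J_u)$ be the increment of a standard Brownian motion over $J_u$. For fixed $L$, Donsker's theorem, (3) and $h(1+z)\sim z^2/2$ give
$$W(A)\xrightarrow{D}\frac12\int_{-1}^L\frac{Z(J_u)^2}{|J_u|}du-\frac{Z([0,L])^2}{2L},\qquad W^\circ(A)\xrightarrow{D}\frac12\int_0^{L-1}Z(J_u)^2du.$$
Short boundary windows do not affect this convergence. Indeed, $\mathbb E[|B|h(\bar x_B)]=|B|(\log|B|-\psi(|B|))\le1$, so those with $|J\cap A|<\varepsilon k$ contribute at most $2\varepsilon$ in mean. The same bound holds for the limit.

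Let $\Pi_u$ be the orthogonal projection in $L^2[0,L]$ onto the span of the indicator of $J_u$, and put
$$\mathsf A=\int_{-1}^L\Pi_u\,du,\qquad\mathsf C=\int_0^{L-1}\Pi_u\,du.$$
Write $\lambda_0\ge\lambda_1\ge\cdots$ for the eigenvalues of an operator. The operator $\mathsf A$ has a nonnegative symmetric kernel and fixes constants, so $\lambda_0(\mathsf A)=1$. The log moment generating functions of the two limits are therefore
$$-\frac12\sum_{j\ge1}\log(1-\beta\lambda_j(\mathsf A))\qquad\text{and}\qquad-\frac12\sum_{j\ge0}\log(1-\beta\lambda_j(\mathsf C)).\tag{12}$$
Lemma 3 with $q=2L$ gives $\mathbb E[e^{(1+c_L)W(A)}]\le C^{2L}$. By uniform integrability, $\log\mathbb E[e^{\beta W(A)}]$ converges to the first expression in (12), including at $\beta=1$. By Fatou's lemma, the inner lower limit in (b) is at least the second expression.

To evaluate (12), let $\tau(y)=(1-|y|)_+$, and let $\mathsf K$ have kernel
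$$\tau(y-z)+\tau(y+z)+\tau(2L-y-z).$$
This operator convolves $\tau$ with the even $2L$-periodic extension $\tilde f$ of $f$. Its eigenfunctions are $\cos(\pi jy/L)$, $j\ge0$, with eigenvalues $\operatorname{sinc}^2(\pi j/(2L))$. Hence
$$-\frac1{2L}\sum_{j\ge1}\log(1-\beta\lambda_j(\mathsf K))\to\Lambda(\beta),\qquad0\le\beta\le1.\tag{13}$$
These Riemann sums converge because the integrand is continuous on $(0,\infty)$ and has a decreasing integrable majorant.

Clearly $\mathsf C\le\mathsf A$. Also $\mathsf C\le\mathsf K$, since $\langle f,\mathsf Kf\rangle=\frac12\int_{-L}^L(\int_u^{u+1}\tilde f)^2du$. The traces of $\mathsf A$, $\mathsf K$ and $\mathsf C$ are $L+1$, $L+1/2$ and $L-1$. By the min-max principle,
$$\sum_j|\lambda_j(\mathsf K)-\lambda_j(\mathsf C)|=\tfrac32,\qquad\sum_j|\lambda_j(\mathsf A)-\lambda_j(\mathsf K)|\le\tfrac72.\tag{14}$$
For $\beta<1$, the map $\lambda\mapsto\log(1-\beta\lambda)$ is Lipschitz on $[0,1]$, so (13) and (14) prove (b).

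For (a), the kernel of $\mathsf A$ is at least $\tau(y-z)$, and that of $\mathsf K$ is at most $3\tau(y-z)$. For either operator, the quadratic form of the identity minus the operator is the integral of $(f(y)-f(z))^2/2$ against its kernel. Thus $1-\lambda_j(\mathsf A)\ge(1-\lambda_j(\mathsf K))/3$, and for $j\ge1$,
$$\log\frac{1-\beta\lambda_j(\mathsf K)}{1-\beta\lambda_j(\mathsf A)}\le\min\Big\{\log3,\ \frac{3|\lambda_j(\mathsf A)-\lambda_j(\mathsf K)|}{1-\lambda_j(\mathsf K)}\Big\}.$$
Since $1-\operatorname{sinc}^2u\ge c\min(u^2,1)$, only $O(L^{2/3})$ indices satisfy $1-\lambda_j(\mathsf K)<L^{-2/3}$. Use the first bound for those indices, and the second together with (14) for the rest. The total is $O(L^{2/3})$, so (13) proves (a). □

**Theorem 7** If $m\to\infty$ and $m=o(n^{1/2})$, then
$$\sup_{t\ge0}\Big|\frac{2m}{n-1}\log\mathbb P_0(D_{mn}>t)+I(2mt)\Big|\to0.$$

*Proof.* Let $v=N/k$. Both $m$ and $\log n$ are $o(v)$. We first show that
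$$v^{-1}\log\mathbb E[e^{\beta V}]\to\Lambda(\beta),\qquad0\le\beta\le1.\tag{15}$$

For the upper bound, fix $\beta>0$ and $L\ge2$. Split $A_N$ into $q'=\lfloor v/L\rfloor$ blocks, all of length $Lk$ except the last, whose length is in $[Lk,2Lk)$. Each window meets at most two blocks. By (6),
$$\beta W(A_N)\le\Delta(\mathcal B)+\beta\sum_bW(B_b)-\frac\beta k\sum_{b<q'}\sum_{j=1}^{k-1}\delta_{j,k-j}(r_b-a'_{bj}),$$
where the $a'_{bj}$ and $W(B_b)$ depend only on the shapes.

Integrate out $r$ as in Lemma 3, now with $\theta=\beta(k-1)/k$. Each integral is at most
$$C_\beta\prod_{j=1}^{k-1}\Big(\frac1j+\frac1{k-j}\Big)^{1/(2k-2)}\le C_\beta k^{-1/2},$$
and the constant in the density of $r$ is at most $C^{q'}(Lk)^{(q'-1)/2}$. Hence
$$\mathbb E[e^{\beta W(A_N)}]\le(C_\beta\sqrt L)^{q'}\prod_b\mathbb E[e^{\beta W(B_b)}].$$
The last block contributes at most $C^L$, by Lemma 3. Letting $n\to\infty$ and then $L\to\infty$, Lemma 6(a) gives $\limsup v^{-1}\log\mathbb E[e^{\beta W(A_N)}]\le\Lambda(\beta)$.

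By (10), $V\le W(A_N)+\varepsilon_n\mathcal E/2+o(v)$, where $\varepsilon_n\to0$ and the remainder is deterministic. Hölder's inequality gives
$$\mathbb E[e^{\beta V}]\le e^{o(v)}\,\mathbb E[e^{\beta W(A_N)}]^{1-\varepsilon_n}\,\mathbb E[e^{W(A_N)+\mathcal E/2}]^{\varepsilon_n}.$$
The last factor is $e^{o(v)}$ by Lemma 3(a). This proves the upper bound in (15).

For the lower bound, let $0<\beta'<\beta<1$ and keep the same blocks. Since $h\ge0$ and $\sum_ix(S_i)\le kx(A_N)$,
$$\sum_{b<q'}W^\circ(B_b)\le\sum_ih\Big(\frac{x(S_i)}k\Big)\le\frac nNV+n\,h\Big(\frac{x(A_N)}n\Big).$$
The variable $x(A_N)/n$ is independent of $V$, and its density is at most $e\gamma(N)e^{-Nh(z)}/z$. Therefore
$$\mathbb E[e^{\beta Nh(x(A_N)/n)}]\le e\gamma(N)/\gamma((1-\beta)N)\le C_\beta.$$
For large $n$, it follows that $C_\beta\mathbb E[e^{\beta V}]\ge\prod_{b<q'}\mathbb E[e^{\beta'W^\circ(B_b)}]$. Apply Lemma 6(b) and let $\beta'\uparrow\beta$. The case $\beta=1$ follows from $V\ge0$ and the continuity of $\Lambda$. This proves (15).

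It remains to convert (15) into a uniform statement. For $y\ge0$, let
$$M_n(y)=v^{-1}\log\mathbb E[\min(e^{vy},e^V)],\qquad M(y)=y-I(y-\tfrac12)=\min_{0\le\beta\le1}\{(1-\beta)y+\Lambda(\beta)\}.$$
The inequality $\min(a,a')\le a^{1-\beta}a'^{\beta}$ gives $\limsup M_n(y)\le M(y)$.

For the reverse inequality we use the tilting argument of Plachky and Steinebach (1975). Take $y'>\max(y,1/2)$ and $\beta\in(0,1)$ with $\Lambda'(\beta)=y'$. Under the law with density proportional to $e^{\beta V}$, (15) and Chernoff's bound imply $V/v\to y'$ in probability. Hence
$$\mathbb P(V>vy)\ge\exp\{-v(\beta y'-\Lambda(\beta)+o(1))\}=\exp\{-v(I(y'-\tfrac12)+o(1))\}.$$
Letting $y'\downarrow\max(y,1/2)$ gives $\liminf M_n(y)\ge M(y)$.

By (15) at $\beta=1$, convergence also holds at $y=\infty$, where $M(\infty)=\Lambda(1)$. The functions $M_n$ are nondecreasing and $M$ is continuous on $[0,\infty]$, so the convergence is uniform. Finally, Lemma 2 gives, uniformly in $t\ge0$,
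$$v^{-1}\log\mathbb P_0(D_{mn}>t)=M_n(y)-y+o(1),\qquad y=k(t+\mu).$$
By (2), $k\mu\to1/2$. Since $I$ is Lipschitz, the theorem follows. □

By (11), the exponent $vI(2mt)$ is close to $3mnt^2$ for small $mt$, which matches the null variance $1/(6mn)$ of He and Song (2021). The tail changes from Gaussian to exponential at $t$ of order $1/m$. For $mt\to\infty$ we obtain the formula in Section 1. We have not determined the second-order term when $m$ is fixed or of order $n^{1/2}$ or larger. Theorem 5 bounds it in those cases.

## 4 EXTENSION TO UNKNOWN G

Alongside $D^s_{mn}$, we consider a pooled estimator. With $F_n$ the empirical cdf of the $X_i$, let
$$\bar G_s=\frac{nF_n+sG_s}{n+s+1},\qquad\bar D^s_{mn}=T(\bar G_s)-\mu.$$
Let $K_i$ be the number of simulation outputs in $(X_{(i-m)},X_{(i+m)}]$.

**Lemma 8** The following hold for every $s\ge1$ and every real $t$.

(a) $\mathbb P_0(D^s_{mn}>t)\ge\mathbb P_0(D_{mn}>t+1/n)/(n+1)$.

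(b) $\mathbb P_0(T(\bar G_s)>t)\le(5n/\beta)\,e^{-\beta Nt}\,\mathbb E[e^{\beta V}]$ for $0<\beta\le1$.

(c) $\mathbb P_0(D^s_{mn}=\infty)\ge\{1+s/(n-m)\}^{-m}$.

(d) $\mathbb P_0(\min_iK_i\le dm)\le n\{e(d+1)n/s\}^m$ for every integer $d\ge1$.

*Proof.* Let $\zeta=n^{-1}\sum_iu_i(G_s)/u_i(G)$. Then $T(G_s)-T(G)\ge1-\zeta$. Given the $X_i$, the variable $\zeta$ is nonnegative with mean one, so $\zeta<1+1/n$ with probability at least $1/(n+1)$. This proves (a).

Under $\mathbb P_0$, the pattern in which the two samples interleave is uniformly distributed and independent of the pooled order statistics. The conditional mean of $G(X_{(i)})$ given this pattern is therefore $\bar G_s(X_{(i)})$. Jensen's inequality gives $T(\bar G_s)\le\mathbb E_0[T(G)\mid\text{pattern}]$. Apply it again to the nondecreasing convex function $y\mapsto n(y-t+1/n)_+$ to obtain
$$\mathbb P_0(T(\bar G_s)>t)\le n\int_{t-1/n}^\infty\mathbb P_0(T(G)>y)\,dy.$$
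By Lemma 2, the integrand is at most $ne^{-\beta Ny}\mathbb E[e^{\beta V}]$. Integration proves (b).

The numbers of $Y_j$ in the $n+1$ intervals determined by the $X_i$ are exchangeable. The total in any $m$ of them is thus distributed as the number of $Y_j$ below $X_{(m)}$. Since $|S_1|=m$,
$$\mathbb P_0(K_1=0)=\prod_{j=0}^{m-1}\frac{n-j}{n+s-j},$$
which gives (c).

Part (d) is trivial if $(d+1)m>n+s$. Otherwise, $\mathbb P_0(K_i\le dm)$ is at most the probability that at least $m$ of the first $(d+1)m$ pooled positions hold $X$'s. This is at most $\binom{(d+1)m}{m}(n/s)^m$. A union bound over $i$ proves (d). □

Part (b) and (9) show that $\bar D^s_{mn}$ satisfies the upper tail bound of Theorem 5(a) for every $s$. The unpooled estimator behaves differently.

**Theorem 9** Suppose $m/\log n\to\infty$, $m=o(n)$ and $s/n\to\infty$. Let $t=t_n$ satisfy one of the following:

(i) $t/(1/m+m/n)\to\infty$;

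(ii) $m=o(n^{1/2})$ and $2mt\to z\in(0,\infty)$.

Then
$$-\log\mathbb P_0(D^s_{mn}>t)=(1+o(1))\min\Big\{\frac n{2m}I(2mt),\ m\log\frac sn\Big\}.$$
In case (i), which includes fixed $t>0$, the first term of the minimum is $(1+o(1))nt$.

*Proof.* Put $e_n=(n/k)I(kt)$. In both cases $e_n/\log n\to\infty$. Moreover, $-\log\mathbb P_0(D_{mn}>t+1/n)\sim e_n$, by Theorem 5 and (11) in case (i), and by Theorem 7 in case (ii). Parts (a) and (c) of Lemma 8 give the required lower bound on the probability.

For the upper bound, fix $\varepsilon\in(0,1)$. Put $\eta=(n+1)/s$, $u_*=\eta/(\sqrt{1+\varepsilon}-1)$ and
$$f(u)=\log u-(1+\varepsilon)\log\frac{u+\eta}{1+\eta}.$$
Differentiating twice shows that $f$ is convex on $[u_*,\infty)$. Also $f(1)=0$, and for large $n$ we have $u_*\le1$ and $f'(1)\le0$.

Choose an integer $d\ge4/(\sqrt{1+\varepsilon}-1)$. If $\min_iK_i>dm$, then every $u_i(G_s)=nK_i/(ks)$ is at least $u_*$. On this event, (1) gives
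$$\sum_if(u_i(G_s))\ge f'(1)\sum_i(u_i(G_s)-1)\ge0.$$
Furthermore,
$$u_i(\bar G_s)=\frac nk\,\frac{K_i+|S_i|}{n+s+1}\le\frac{u_i(G_s)+\eta}{1+\eta}.$$
Together these show that $T(G_s)\le(1+\varepsilon)T(\bar G_s)$ on the event. By Lemma 8(b) and (d),
$$\mathbb P_0(D^s_{mn}>t)\le n\Big(\frac{e(d+1)n}s\Big)^m+\frac{5n}\beta\exp\Big(-\frac{\beta N(t+\mu)}{1+\varepsilon}\Big)\mathbb E[e^{\beta V}].$$
The first term is $\exp\{-(1+o(1))m\log(s/n)\}$.

In case (i), take $\beta=1$. By (9), the second term is at most $\exp\{-(1+o(1))e_n/(1+\varepsilon)\}$. In case (ii), take the maximizer $\beta>0$ in the definition of $I(z)$. By (15), the second term is at most $\exp\{-(1-C_z\varepsilon+o(1))e_n\}$. Let $\varepsilon\downarrow0$. □

## 5 IMPLICATIONS FOR MODEL VALIDATION

For any of the three estimators $\hat D$, let $p(\hat D)$ be its exact p-value, that is, $\mathbb P_0(\hat D\ge t)$ evaluated at the observed value of $\hat D$. Write $D=\mathbb E_F[\log(dF/dG)(X)]$ for the true divergence. The limits below hold in probability under fixed $F$ and $G$.

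**Corollary 10** Suppose $0<D<\infty$, $m/\log n\to\infty$ and $m=o(n)$.

(a) We have $-n^{-1}\log p(D_{mn})\to D$. If also $m=o(n^{1/2})$ and $D_{mn}=D+O_p(n^{-1/2})$, then
$$-\log p(D_{mn})=nD-(\kappa+o_p(1))\frac n{2m}.$$

(b) If $s/n\to\infty$, then
$$\frac{-\log p(D^s_{mn})}{\min\{nD,\ m\log(s/n)\}}\to1\qquad\text{and}\qquad-n^{-1}\log p(\bar D^s_{mn})\to D.$$

(c) For any sequence $s=s_n$, we have $-n^{-1}\log p(D^s_{mn})\to D$ if and only if
$$\liminf_{n\to\infty}\frac mn\log\frac sn\ge D.$$

*Proof.* No p-value has an exponent larger than $D$ (Raghavachari 1970). Indeed, $\mathbb P_0(p\le\alpha)\le\alpha$, so a change of measure gives
$$\mathbb P\big(p\le e^{-n(D+2\varepsilon)}\big)\le\mathbb P\Big(\sum_i\log\frac{dF}{dG}(X_i)>n(D+\varepsilon)\Big)+e^{-n\varepsilon}\to0.$$

Next, let $H=G$, or let $H\in\{G_s,\bar G_s\}$ with $s/n\to\infty$. Then $\sup|H-G|\to0$. Partition $\mathbb R$ into finitely many intervals $E_l$, and let $n_l$ count the windows with both endpoints in $E_l$. Only $O(m)$ windows are left over, so $n_l/n\to F(E_l)$.

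The sum of $u_i(H)$ over the windows in $E_l$ is at most $n(G(E_l)+o_p(1))$. Each leftover window has $-\log u_i(H)\ge-\log(n/k)$, and $m\log(n/k)=o(n)$. Jensen's inequality within each interval gives
$$T(H)\ge\sum_lF(E_l)\log\frac{F(E_l)}{G(E_l)}-o_p(1).$$
The supremum of this sum over finite interval partitions is $D$, and $\mu\to0$. Each estimator therefore exceeds $D-\varepsilon$ with probability tending to one.

Theorem 5, Theorem 9, and Lemma 8(b) with (9) now give the upper bounds on the p-values needed for (b) and the first claim of (a). The one remaining lower bound comes from Lemma 8(c), which gives, for every $s$,
$$-\log p(D^s_{mn})\le m\log\Big(1+\frac s{n-m}\Big).\tag{16}$$

The condition in (c) implies $s/n\to\infty$, so it is sufficient by (b). It is necessary by (16) and $m=o(n)$.

For the second claim of (a), the null law of $D_{mn}$ is continuous, by the representation in Lemma 2. The uniformity in Theorem 7 allows us to set $t=D_{mn}$. The claim follows from (11) and $n^{1/2}=o(n/m)$. □

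For $m=o(n^{1/2})$, the condition $D_{mn}=D+O_p(n^{-1/2})$ holds by Theorem 8(a) of He and Song (2021) when $F$ is supported on an interval on which both densities are Lipschitz and bounded away from zero and infinity. In that setting, the spacing test gives up about $0.388\,n/m$ in log p-value relative to the benchmark $nD$. Parts (b) and (c) show that, for the same windows, no polynomial simulation budget gives $D^s_{mn}$ a positive exponent, whereas the pooled estimator attains the optimal one whenever $s/n\to\infty$.

Inequality (16) holds for finite samples. One setting considered by He and Song (2021) has $n=s=10{,}000$, $m=222$ and $D=0.7153$. There $nD=7153$, while (16) gives $-\log p(D^s_{mn})<157$ for every data set. Reaching $7153$ would require more than $9\times10^{17}$ simulation runs. These figures concern the estimator defined in Section 2. Their experiments use a linearly interpolated $G_s$, which our results do not cover.

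## REFERENCES

Agrawal, R. 2020. "Finite-Sample Concentration of the Multinomial in Relative Entropy". *IEEE Transactions on Information Theory* 66(10):6297–6302.

Barron, A. R. 1989. "Uniformly Powerful Goodness of Fit Tests". *The Annals of Statistics* 17(1):107–124.

Bryc, W., and A. Dembo. 1997. "Large Deviations for Quadratic Functionals of Gaussian Processes". *Journal of Theoretical Probability* 10(2):307–332.

Cressie, N. 1976. "On the Logarithms of High-Order Spacings". *Biometrika* 63(2):343–355.

Hall, P. 1986. "On Powerful Distributional Tests Based on Sample Spacings". *Journal of Multivariate Analysis* 19(2):201–224.

Hao, Y., and K. W. Chan. 2026. "Anytime-Valid Goodness-of-Fit Test by e-Spacings". arXiv:2611.23775.

He, L., and E. Song. 2021. "Nonparametric Kullback-Liebler Divergence Estimation Using m-Spacing". In *Proceedings of the 2021 Winter Simulation Conference*.

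Kac, M. 1954. "Toeplitz Matrices, Translation Kernels and a Related Problem in Probability Theory". *Duke Mathematical Journal* 21(3):501–509.

Mirakhmedov, S. M. 2006. "The Probability of Large Deviations for the Sum Functions of Spacings". *International Journal of Mathematics and Mathematical Sciences*, Article 58738.

Mirakhmedov, S. M. 2025. "Asymptotic Properties of Goodness of Fit Tests Based on Higher Order Overlapping Spacings". arXiv:2508.18965.

Mirakhmedov, S. M., S. I. Tirmizi, and M. Naeem. 2011. "A Cramér-Type Large Deviation Theorem for Sums of Functions of Higher Order Non-Overlapping Spacings". *Metrika* 74:33–54.

Plachky, D., and J. Steinebach. 1975. "A Theorem about Probabilities of Large Deviations with an Application to Queuing Theory". *Periodica Mathematica Hungarica* 6:343–345.

Raghavachari, M. 1970. "On a Theorem of Bahadur on the Rate of Convergence of Test Statistics". *The Annals of Mathematical Statistics* 41(5):1695–1699.

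Ramdas, A. 2026. "Log-Optimal Two-Sample Testing by Betting". arXiv:2611.19062.

Tusnády, G. 1977. "On Asymptotically Optimal Tests". *The Annals of Statistics* 5(2):385–393.

van Es, B. 1992. "Estimating Functionals Related to a Density by a Class of Statistics Based on Spacings". *Scandinavian Journal of Statistics* 19(1):61–72.

Vasicek, O. 1976. "A Test for Normality Based on Sample Entropy". *Journal of the Royal Statistical Society, Series B* 38(1):54–59.

Zhou, X., and S. R. Jammalamadaka. 1989. "Bahadur Efficiencies of Spacings Tests for Goodness of Fit". *Annals of the Institute of Statistical Mathematics* 41(3):541–553.
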